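\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,latexsym}
\usepackage[margin=1in]{geometry}
\def\E{{\rm E}}
\def\V{{\rm V}}
\def\T{{\rm T}}
\newenvironment{hangref}{\begin{list}{}{\setlength{\itemsep}{0pt}%
\setlength{\parsep}{0pt}\setlength{\leftmargin}{\parindent}%
\setlength{\itemindent}{-\parindent}}}{\end{list}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\begin{document}

\title{Mean-Variance Portfolio Selection: Sharp Moment and Dimension Conditions for the Limit Law of the Sample Optimal Value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the optimal value of the sample mean-variance problem with $k$ assets, $n$ observations and a general convex set of portfolios. A recent theorem of Hu gives its limit law when $k$ is fixed and the returns have four moments. We determine how far each hypothesis can be relaxed. For fixed $k$ and square-integrable returns, a root-$n$ limit exists if and only if the return of the optimal portfolio has a finite fourth moment, and we identify all limit laws when that moment is infinite. For growing $k$ and an asymptotically unique Lagrange multiplier, the suitably centered optimal value is asymptotically normal if $k=o(n)$ under a uniform fourth-moment condition, and if $k=o(n^{3/2})$ under normal returns. For long-only portfolios one may take $k=O(n^4)$, or $\log k=o(n)$ when the returns are bounded. Examples show that none of these growth conditions can be weakened.
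\end{abstract}

\section{Introduction}

In the model of Markowitz (1952), an investor minimizes the variance of a portfolio subject to a lower bound on its mean return. In applications the mean vector and the covariance matrix are replaced by their sample versions, so the true optimal value $v^*$ is replaced by a random value $v_n$. This paper asks how heavy the tails may be, and how large the number $k$ of assets may be relative to the sample size $n$, before $v_n$ ceases to be asymptotically normal.

Our starting point is Theorem 1 of Hu (2026). Using the theory in Shapiro et al. (2014), Hu showed for fixed $k$ and a compact convex set of portfolios that $\sqrt n(v_n-v^*)$ converges to a maximum of normal variables indexed by the Lagrange multipliers. When the set has interior points, his assumptions require every asset to have a fourth moment. His simulations with $t$ returns of three degrees of freedom produced a skewed distribution, whose analysis he left open. Under joint regular variation, stable limits for sample covariance matrices are known (Meerschaert and Scheffler 1999), and Fonseca (2026) used such a limit to study the out-of-sample loss of the global minimum-variance portfolio. These are sufficient conditions on the whole return vector.

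The results we know of for large $k$ rely mostly on closed-form solutions. El Karoui (2010) quantified the downward bias of $v_n$ under linear equality constraints. Bodnar et al. (2022, 2024) proved central limit theorems for the efficient frontier under the budget constraint alone, with normal returns and $k/n$ tending to a limit below one. For general convex problems with Gaussian data, the min-max comparison of Gordon (1988), as developed by Stojnic (2013) and Thrampoulidis et al. (2014), locates the optimal value. In its usual form it loses a factor of two in probability and does not identify the limit law. Louart (2026) proved a central limit theorem for linear functionals of smooth regularized estimators when $k=O(n)$.

We prove three theorems, each for a general convex set of portfolios and with the estimated return constraint in place. Theorem \ref{thm:fixed} keeps $k$ fixed and assumes only second moments. It shows that Hu's limit holds if and only if the optimal portfolio has a fourth moment, and it determines every limit law in the remaining case. Theorem \ref{thm:general} shows that, after a deterministic recentering, the normal limit holds with the same variance for $k=o(n)$, and for much larger $k$ under a bound on gross exposure. It places no structure on the dependence between assets, and it also says when the recentering is unnecessary. Theorem \ref{thm:normal} treats normal returns up to $k=o(n^{3/2})$, a range in which $v_n$ need not be consistent and the variance changes. Every growth condition is sharp for the class of problems to which it applies.

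Several tools come from earlier work. Writing the variance as a minimum over a location parameter follows Hu (2026). Applying the Efron--Stein inequality to the remainder of a linear expansion follows del Barrio and Loubes (2019), and is close to the study of the empirical excess risk by Boucheron and Massart (2011). The proof of Theorem \ref{thm:normal} combines Gordon's inequality with the covariance method of Chatterjee (2009), which Goldstein et al. (2017) applied to projections onto convex cones.

Section \ref{sec:fixed} sets up the model and treats a fixed number of assets, and Section \ref{sec:many} lets that number grow. Section \ref{sec:ill} explains Hu's experiment and gives the sharpness examples. Closing remarks are in Section \ref{sec:con}.

\section{Mean-Variance Model}\label{sec:fixed}

Let $\xi\in\Re^k$ be a return vector with mean $\mu$ and covariance matrix $\Sigma$, and let $X\subset\Re^k$ be closed and convex. From independent copies $\xi_1,\dots,\xi_n$ form $\hat\mu=n^{-1}\sum_i\xi_i$ and $\hat\Sigma=n^{-1}\sum_i(\xi_i-\hat\mu)(\xi_i-\hat\mu)^\T$. The true and sample frontiers are the convex nondecreasing functions
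\[
F(s)=\inf\{x^\T\Sigma x: x\in X,\ \mu^\T x\ge s\},\qquad
F_n(s)=\inf\{x^\T\hat\Sigma x: x\in X,\ \hat\mu^\T x\ge s\}.
\]
For a target $r$, put $v^*=F(r)$ and $v_n=F_n(r)$. We write $\V$ for variance, $\|\cdot\|$ for the Euclidean norm, $\Rightarrow$ for convergence in distribution, and w.h.p. for ``with probability tending to one''. Under our assumptions $v_n$ is finite w.h.p. In this section the problem does not depend on $n$ and $\Sigma$ is positive definite.

\begin{assumption}\label{as:slater}
Some $x\in X$ satisfies $\mu^\T x>r$.
\end{assumption}
Under this Slater condition $F$ is finite near $r$, and the set of Lagrange multipliers $\Lambda=\partial F(r)$ is a compact interval in $[0,\infty)$. Let $x^*$ be the optimal portfolio. For $\lambda\in\Lambda$ and $x\in X$ we have $x^\T\Sigma x\ge F(\mu^\T x)\ge v^*+\lambda(\mu^\T x-r)$. Thus the Lagrangian attains its minimum $v^*$ over $X$ at $x^*$. Expanding it at $x^*$, where the linear term is nonnegative, gives
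\begin{equation}\label{growth}
x^\T\Sigma x-\lambda(\mu^\T x-r)\ge v^*+(x-x^*)^\T\Sigma(x-x^*),\qquad x\in X,\ \lambda\in\Lambda.
\end{equation}

\subsection{Asymptotic Properties}

Put $\zeta=\xi-\mu$ and $Z=\zeta^\T x^*$, so that $\E Z^2=v^*$. Their sample copies are $\zeta_i,Z_i$, with averages $\bar\zeta,\bar Z$. Define
\[
T_n=\max_{\lambda\in\Lambda}\sum_{i=1}^n(Z_i^2-v^*-\lambda Z_i),\qquad \psi(t)=\min(t,t^2),\qquad \Psi_n(b)=n\,\E\psi(Z^2/b).
\]

\begin{theorem}\label{thm:fixed}
Suppose that $\E\|\xi\|^2<\infty$ and that Assumption \ref{as:slater} holds.

(i) For any constants $b_n\ge\sqrt n$, the following are equivalent: (a) $n(v_n-v^*)=O_P(b_n)$; (b) $T_n=O_P(b_n)$; (c) $\Psi_n(b_n)=O(1)$. They imply
\begin{equation}\label{expansion}
n(v_n-v^*)=T_n+o_P(b_n).
\end{equation}

(ii) The sequence $\sqrt n(v_n-v^*)$ is bounded in probability if and only if $\E Z^4<\infty$. In that case
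\[
\sqrt n(v_n-v^*)\Rightarrow\max_{\lambda\in\Lambda}\,(Y_2-\lambda Y_1),
\]
where $(Y_1,Y_2)$ is centered normal with the covariance matrix of $(Z,Z^2)$.

(iii) Let $\E Z^4=\infty$. Then $n(v_n-v^*)/b_n$ has a nondegenerate limit law for some $b_n>0$ if and only if $Z^2$ is in the domain of attraction of a stable law of index $\alpha\in(1,2]$. The norming constants and the limit are those of $\sum_i(Z_i^2-v^*)$.
\end{theorem}

\noindent\textbf{Proof.} \emph{Step 1.} Let $D=\hat\Sigma-\Sigma=o_P(1)$, and note that $(x^*)^\T Dx^*=n^{-1}\sum_i(Z_i^2-v^*)-\bar Z^2$. We claim that
\begin{equation}\label{remainder}
v_n-v^*=T_n/n+O_P(\|Dx^*\|^2)+o_P(n^{-1/2}).
\end{equation}
If $x=x^*+h$ is feasible for the sample problem and $\lambda\in\Lambda$, then (\ref{growth}) gives
\[
x^\T\hat\Sigma x\ge x^\T\hat\Sigma x-\lambda(\hat\mu^\T x-r)
\ge v^*+(x^*)^\T Dx^*-\lambda\bar Z+h^\T\hat\Sigma h+(2Dx^*-\lambda\bar\zeta)^\T h.
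\]
Take the $\lambda$ that attains $T_n$ and minimize over $h\in\Re^k$. Since $\hat\Sigma^{-1}=O_P(1)$ and $\bar\zeta=O_P(n^{-1/2})$, the lower bound in (\ref{remainder}) follows.

For the upper bound, let $s=n^{-3/4}-\bar Z$ and let $x=x^*+h$ solve the true problem with target $r+s$. Choose $\lambda\in\Lambda$ to maximize $\lambda s$, so that $F(r+s)=v^*+\lambda s+o_P(n^{-1/2})$. By (\ref{growth}), $h^\T\Sigma h\le F(r+s)-v^*-\lambda s$, and hence $h=o_P(n^{-1/4})$. Therefore $\hat\mu^\T x\ge r+n^{-3/4}+\bar\zeta^\T h\ge r$ w.h.p. On this event
\[
v_n\le F(r+s)+(x^*)^\T Dx^*+2h^\T Dx^*+h^\T Dh.
\]
As $2h^\T Dx^*\le\|h\|^2+\|Dx^*\|^2$, this proves (\ref{remainder}).

\emph{Step 2.} Assume (c). For i.i.d. random vectors $U_i$, splitting at $\|U_i\|=1$ gives
\begin{equation}\label{split}
\E\Big\|\sum_{i=1}^n(U_i-\E U_i)\Big\|\le\sqrt\kappa+2\kappa,\qquad \kappa=n\,\E\psi(\|U_1\|).
\end{equation}
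With $U_i=Z_i^2/b_n$ this yields (b). Next, $uv\le\max(\eta u^2,v^2/\eta)$ for $u,v\ge0$ and $0<\eta\le1$, so
\[
n\,\E\psi\Big(\frac{|Z|\,\|\zeta\|}{\sqrt{nb_n}}\Big)\le\eta\,\Psi_n(b_n)+\eta^{-2}\,\E\min\big(\|\zeta\|^2,\|\zeta\|^4/n\big).
\]
The last expectation tends to zero by dominated convergence. Since $\eta$ is arbitrary, the left side tends to zero. Now $Dx^*=n^{-1}\sum_i(Z_i\zeta_i-\E Z\zeta)-\bar Z\bar\zeta$, so (\ref{split}) gives $n\|Dx^*\|^2=o_P(b_n)$. With (\ref{remainder}) this proves (\ref{expansion}) and (a). The argument also applies along subsequences.

\emph{Step 3.} Assume (a) or (b), and suppose that $\Psi_n(b_n)\to\infty$ along a subsequence, to which we pass. By continuity choose $c_n\ge b_n$ with $\Psi_n(c_n)=1$. Since $\Psi_n(b_n)\le(c_n/b_n)^2$, we have $c_n/b_n\to\infty$. Step 2 applied to $c_n$ then shows that $T_n=o_P(c_n)$. Hence $S_n=\sum_i(Z_i^2-v^*)/c_n\to0$ in probability.

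The function $\chi(t)=e^{-t}-1+t$ satisfies $\psi/e\le\chi\le\psi$ on $[0,\infty)$, and for fixed $\theta>0$,
\[
\log\E e^{-\theta S_n}=n\,\E\chi(\theta Z^2/c_n)+O(n/c_n^2).
\]
Taking $\theta=2$ shows that $e^{-S_n}$ is uniformly integrable, so $\E e^{-S_n}\to1$. Taking $\theta=1$ gives $\liminf\log\E e^{-S_n}\ge1/e$. This contradiction proves (i).

\emph{Step 4.} We have $\Psi_n(\sqrt n)=\E\min(\sqrt nZ^2,Z^4)\to\E Z^4$. So (ii) follows from (i) and the central limit theorem.

For (iii), suppose that either $n(v_n-v^*)/b_n$ or $\sum_i(Z_i^2-v^*)/b_n$ converges in distribution. Then (c) holds for $b_n'=\max(b_n,\sqrt n)$. Since $\Psi_n(\sqrt n)\le(b_n'/\sqrt n)^2\Psi_n(b_n')$ and the left side diverges, $b_n/\sqrt n\to\infty$. By (\ref{expansion}) the two sequences differ by $o_P(1)$. A nondegenerate limit of normalized i.i.d. sums is stable. Here it has a finite mean by (\ref{split}) and Fatou's lemma, so $\alpha>1$. Conversely, in a domain of attraction with $\alpha>1$ the sums may be centered at their means (Feller 1971, Section XVII.5). \hfill$\Box$

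The limit in (ii) is that of Hu (2026). It can hold when no asset has a fourth moment, for example when $x^*$ hedges out a common heavy-tailed factor. The sample portfolio may remain exposed to that factor, but by Step 2 the exposure does not affect the limit.

\section{Mean-Variance Model with Many Assets}\label{sec:many}

From now on $k$, $X$, $r$ and the law of $\xi$ may depend on $n$, and we suppress this in the notation. The set $X$ is compact and convex. The matrix $\Sigma$ may be singular, in which case $x^*$ is any optimal portfolio and (\ref{growth}) still holds. We use the Efron--Stein, symmetrization, contraction, Bennett, maximal and Gaussian concentration inequalities in their standard forms; see Boucheron et al. (2013).

\begin{assumption}\label{as:uniform}
For all $n$ and $x\in X$, $x^\T\Sigma x\le1$. There is a constant $\delta>0$ such that, for every $n$, some $x^\circ\in X$ satisfies $\mu^\T x^\circ\ge r+\delta$.
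\end{assumption}
This is compactness and the Slater condition made uniform in $n$. Any constant bound on the variances reduces to $1$ by scaling. Put $L=8/\delta$. The following exact penalty bound lets us move the return constraint into the objective.

\begin{proposition}\label{pro:penalty}
Let $\phi$ be continuous and convex on $X$, and let $p(x)=L(s-\hat\mu^\T x)^+$. Suppose that $\phi(x^\circ)\le2$, $\hat\mu^\T x^\circ\ge s+\delta/2$ and $\phi_*=\min_X(\phi+p)\ge0$. Then $\phi+p/2\ge\phi_*$ on $X$. In particular, $p$ vanishes at every minimizer of $\phi+p$.
\end{proposition}
\noindent\textbf{Proof.} Let $\theta=p(x)/4$. The penalty vanishes at $(x+\theta x^\circ)/(1+\theta)$. By convexity, $\phi_*\le(1+\theta)\phi_*\le\phi(x)+2\theta$. \hfill$\Box$

\subsection{General Returns}

\begin{assumption}\label{as:ui}
The variables $(x^\T\zeta)^4$, for $x\in X$ and $n\ge1$, are uniformly integrable.
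\end{assumption}

\begin{assumption}\label{as:mult}
$\lim_{\eta\downarrow0}\limsup_n\,[F(r+\eta)+F(r-\eta)-2F(r)]/\eta=0$.
\end{assumption}
For a fixed problem, Assumption \ref{as:mult} says exactly that $\Lambda$ is a singleton. In general let $\lambda^*$ be any element of $\Lambda$. By Assumption \ref{as:uniform}, $0\le\lambda^*\le1/\delta\le L$.

\begin{assumption}\label{as:dim}
One of the following holds, where $\zeta^j$ denotes a coordinate of $\zeta$ and all bounds are uniform in $n$ and $j$.

(a) $k=o(n)$.

(b) $\|x\|_1$ is bounded on $X$, the $(\zeta^j)^4$ are uniformly integrable, and $k=O(n^4)$.

(c) $\|x\|_1$ is bounded on $X$, the $\zeta^j$ are bounded, and $\log k=o(n)$.
\end{assumption}
Cases (b) and (c) cover long-only portfolios and limits on gross exposure.

\begin{theorem}\label{thm:general}
(i) Suppose that Assumptions \ref{as:uniform}--\ref{as:dim} hold. Then there are constants $m_n\le v^*$ with $m_n-v^*\to0$ such that
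\begin{equation}\label{linear}
\sqrt n(v_n-m_n)=\frac1{\sqrt n}\sum_{i=1}^n(Z_i^2-v^*-\lambda^*Z_i)+o_P(1).
\end{equation}
If $\sigma^2=\V[Z^2-\lambda^*Z]$ is bounded away from zero, then $\sqrt n(v_n-m_n)/\sigma\Rightarrow N(0,1)$.

(ii) Suppose in addition that the $L_q$ norms of $x^\T\zeta$, $x\in X$, are uniformly bounded for some $q\in(4,\infty]$, and that $k=o(n^{(q-4)/(2q-4)})$, the exponent being $1/2$ for $q=\infty$. Then one may take $m_n=v^*$.
\end{theorem}

\noindent\textbf{Proof.} Let $P_n$ denote the sample average and $P$ the expectation over $\zeta$, with all other arguments held fixed.

\emph{Step 1: a uniform law of large numbers.} Let $X'$ be $X$ or $X-x^*$. We show that, for each bounded Lipschitz function $\varphi$ and each constant $C$,
\begin{equation}\label{ulln}
\E\sup_{x\in X',\,|t|\le C}\big|(P_n-P)\varphi(x^\T\zeta-t)\big|\to0.
\end{equation}
By the Lipschitz property it suffices to treat a fixed $t$. By boundedness, symmetrization and contraction, it then suffices to find a function $\tilde\zeta$ of $\zeta$ such that $\Pr(\tilde\zeta\ne\zeta)\to0$ and
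\[
\mathcal R=\E\sup_{x\in X}\Big|\sum_i\epsilon_i\,x^\T\tilde\zeta_i\Big|=o(n),
\]
where the $\epsilon_i$ are independent random signs. In cases (a) and (c) take $\tilde\zeta=\zeta$. In case (a), the Cauchy--Schwarz inequality for the inner product given by $\Sigma$ yields $\mathcal R\le\sqrt{kn}$. In case (c), the maximal inequality yields $\mathcal R=O(\sqrt{n\log 2k})$.

In case (b), uniform integrability gives $\Pr(\|\zeta\|_\infty>\eta n)\to0$ for each $\eta>0$. So there is $B=o(n)$ with $B\ge n^{3/4}$ and $\Pr(\|\zeta\|_\infty>B)\to0$. Take $\tilde\zeta=\zeta\,1\{\|\zeta\|_\infty\le B\}$ and $\theta=(\log n)/(2B)$. Bennett's bound gives $\log\E\exp(\theta\sum_i\epsilon_i\tilde\zeta_i^j)=O(ne^{\theta B}/B^2)=O(1)$. Hence $\mathcal R=O(\theta^{-1}\log2k)=O(B)=o(n)$.

\emph{Step 2: a shifted problem.} Define
\[
R=\min_{x\in X,\,|t|\le1}\Big\{\sum_i\big[(x^\T\zeta_i-t)^2-Z_i^2\big]+L\Big[n(r-\mu^\T x)-\sum_i(x-x^*)^\T\zeta_i\Big]^+\Big\}.
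\]
The penalty equals $nL(r+\bar Z-\hat\mu^\T x)^+$. It vanishes at $x^*$, so $R\le0$. Let $(\hat x,\hat t)$ be the minimizer of least norm, which is a symmetric function of the sample, and put $\hat h=\hat x-x^*$.

Let $w=Z-\lambda^*/2$ and $d=(x-x^*)^\T\zeta-t$, and let $\hat d$ be $d$ at $(\hat x,\hat t)$. Then
\[
(x^\T\zeta-t)^2-Z^2-\lambda^*(x-x^*)^\T\zeta=(w+d)^2-w^2-\lambda^*t,
\]
and the expectation of this function is $x^\T\Sigma x+t^2-v^*$. Using $L[\,\cdot\,]^+\ge\lambda^*[\,\cdot\,]$ and (\ref{growth}), we obtain
\begin{equation}\label{basic}
0\ge R/n\ge P\hat d^2+(P_n-P)\big[(w+\hat d)^2-w^2\big],\qquad P\hat d^2=\hat h^\T\Sigma\hat h+\hat t^2.
\end{equation}
For each $M>0$,
\[
(P_n-P)(w+d)^2\ge(P_n-P)\min\{(w+d)^2,M\}-P(w+d)^4/M.
\]
Here $w+d=x^\T\zeta-t-\lambda^*/2$ has bounded fourth moments, and $(P_n-P)w^2=o_P(1)$. So (\ref{ulln}) and (\ref{basic}) give $P\hat d^2=o_P(1)$ and $R=o_P(n)$. Since $0\le-R/n\le P_nZ^2$, which is bounded in $L_2$, also $\E R=o(n)$. Set $m_n=v^*+\E R/n$.

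W.h.p. $|\hat t|<1$, and by convexity the restriction on $t$ may then be dropped. Minimize over $t$ and apply Proposition \ref{pro:penalty} with $\phi(x)=x^\T\hat\Sigma x$ and $s=r+\bar Z$. Its hypotheses hold w.h.p. by Chebyshev's inequality. Thus
\begin{equation}\label{shifted}
F_n(r+\bar Z)=P_nZ^2+R/n\quad\mbox{w.h.p.}
\end{equation}

\emph{Step 3: the variance of $R$.} Let $R'$ be $R$ with $\zeta_1$ replaced by an independent copy $\zeta'$, and let $Z'=(\zeta')^\T x^*$. Evaluating the new objective at $(\hat x,\hat t)$ gives $R'-R\le\Delta+\Delta'$, where
\[
\Delta=Z_1^2-(\hat x^\T\zeta_1-\hat t)^2+L|\hat h^\T\zeta_1|,\qquad
\Delta'=(\hat x^\T\zeta'-\hat t)^2-(Z')^2+L|\hat h^\T\zeta'|.
\]
By Step 2, $\hat t$ and $\hat h^\T\zeta'$ tend to zero in probability. So does $\hat h^\T\zeta_1$, because symmetry and (\ref{ulln}) give
\[
\E\min(1,|\hat h^\T\zeta_1|)=\E P_n\min(1,|\hat h^\T\zeta|)=\E P\min(1,|\hat h^\T\zeta|)+o(1)\to0.
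\]
Hence $\Delta,\Delta'\to0$ in probability. The variables $(\Delta')^2$ are uniformly integrable, by Assumption \ref{as:ui} and the independence of $\zeta'$ from the sample. So are the variables $(\Delta^+)^2$: with $u=\hat x^\T\zeta_1-\hat t$,
\[
\Delta\le Z_1^2-u^2+L(|u|+|Z_1|+1)\le Z_1^2+L(|Z_1|+1)+L^2/4.
\]
The Efron--Stein inequality now gives $\V[R]\le n\,\E[((R'-R)^+)^2]=o(n)$.

\emph{Step 4: removing the shift.} Fix $\eta\in(0,\delta/2)$. Step 2 does not use Assumption \ref{as:mult}, so it also applies to the targets $r\pm\eta$, with $\delta/2$ in place of $\delta$. It gives random points $r_\pm=r\pm\eta+o_P(1)$ with $F_n(r_\pm)=F(r\pm\eta)+o_P(1)$, as well as $F_n(r+\bar Z)=F(r)+o_P(1)$.

By convexity, the slope of the chord of $F_n$ from $r+\bar Z$ to $r$ lies w.h.p. between the slopes of the chords from $r+\bar Z$ to $r_-$ and to $r_+$. It is therefore within $o_P(1)$ of the interval
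\[
\big[\,(F(r)-F(r-\eta))/\eta,\ (F(r+\eta)-F(r))/\eta\,\big],
\]
which contains $\lambda^*$. Assumption \ref{as:mult} gives $v_n=F_n(r+\bar Z)-\lambda^*\bar Z+o_P(n^{-1/2})$. With (\ref{shifted}) and Step 3 this proves (\ref{linear}). Lindeberg's condition follows from Assumption \ref{as:ui}, which completes (i).

\emph{Step 5: proof of (ii).} It suffices to show that $R/n=O_P((k/n)^{1-2/q})$, since this is $o_P(n^{-1/2})$. For finite $q$ let $M=(n/k)^{1/q}$. For $q=\infty$ let $M$ be a constant that bounds all $|w+d|$. The function $\chi(u)=u^2-((|u|-M)^+)^2$ is $2M$-Lipschitz, and $0\le u^2-\chi(u)\le M^{2-q}|u|^q$ for finite $q$. With $\Gamma(d)=(P_n-P)[\chi(w+d)-\chi(w)]$, inequality (\ref{basic}) gives
\[
0\ge R/n\ge P\hat d^2-|\Gamma(\hat d)|-O_P(M^{2-q}),
\]
where the last term is absent for $q=\infty$.

The functions $d$ lie in a linear space of dimension at most $k+1$. So symmetrization and contraction give $\E\sup_{Pd^2\le\rho^2}|\Gamma(d)|\le8\rho\kappa$, where $\kappa=M\sqrt{(k+1)/n}$. Fix $K>0$ and let $\rho_j=2^jK\kappa$ for $j\ge0$. By Markov's inequality, with probability at least $1-64/K$ the supremum at radius $\rho_j$ is at most $\rho_j^2/4$ for every $j$. On this event $|\Gamma(d)|\le Pd^2+K^2\kappa^2$ for all $d$. Hence $R/n=O_P((k/n)^{1-2/q})$. \hfill$\Box$

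Thus the bias of $v_n$ can become significant long before its fluctuations change. For bounded portfolio returns the bias is negligible when $k=o(\sqrt n)$, while the fluctuations keep their fixed-dimensional form for all $k=o(n)$.

\subsection{Normal Returns}

Now let $\xi\sim N(\mu,\Sigma)$ with $\Sigma$ positive definite. We write $y=\Sigma^{1/2}x$ throughout, so that $\|y\|\le1$. Let $g\sim N(0,I_k)$ be independent of the sample, and define
\[
\phi(x)=\|y\|+n^{-1/2}g^\T y,\qquad A(s)=\min_{x\in X}\big\{\phi(x)+L(s-\hat\mu^\T x)^+\big\},\qquad a(s)=\E A(s).
\]
This problem involves two normal vectors and no random matrix. The functions $A$ and $a$ are convex, nondecreasing and $L$-Lipschitz. Let $x_0$ be a minimizer for $s=r$, and put
\[
a=a(r),\qquad \rho=\E\|y_0\|,\qquad \omega^2=n\V[A(r)]-\rho^2/2.
\]

\begin{assumption}\label{as:kink}
There are $\eta=\eta_n$ with $\sqrt n\,\eta\to\infty$ and $a(r+\eta)+a(r-\eta)-2a(r)=o(\eta)$.
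\end{assumption}
This takes the place of uniqueness of the multiplier, and it excludes few targets. The second difference is nonnegative, and its integral over $r$ is at most $L\eta^2$. With $\eta=n^{-1/3}$ it is therefore at most $n^{-1/12}\eta$ outside a set of targets of Lebesgue measure at most $Ln^{-1/4}$.

\begin{theorem}\label{thm:normal}
Suppose that the returns are normal and that Assumption \ref{as:uniform} holds.

(i) If $\liminf a>0$, $k=o(n^{3/2})$ and Assumption \ref{as:kink} holds, then $\omega^2\ge a^2/2-o(1)$ and
\[
\frac{\sqrt n\,(v_n-a^2)}{2a\omega}\Rightarrow N(0,1).
\]

(ii) If $\limsup a\le0$, then for any $k$ there are constants $m_n\to0$ with $\sqrt n(v_n-m_n)=o_P(1)$.
\end{theorem}

The proof uses Gordon's inequality in the form of Theorem I.1 of Thrampoulidis et al. (2014). Let $G\in\Re^{m\times k}$, $\gamma\in\Re$, $g\in\Re^k$ and $g_1\in\Re^m$ have independent standard normal entries. For compact sets $S_1\subset\Re^k$, $S_2\subset\Re^m$ and a continuous function $\pi$,
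\begin{equation}\label{gordon}
\min_{y\in S_1}\max_{u\in S_2}\{u^\T Gy+\gamma\|u\|\|y\|+\pi(y,u)\}\ \ge_{\rm st}\ \min_{y\in S_1}\max_{u\in S_2}\{\|y\|g_1^\T u+\|u\|g^\T y+\pi(y,u)\},
\end{equation}
where $\ge_{\rm st}$ is the usual stochastic order. We keep the term in $\gamma$, which is usually discarded, and remove it at the end by deconvolution.

\medskip
\noindent\textbf{Proof.} \emph{Step 1: comparison.} By normality we may write $\hat\mu=\mu+n^{-1/2}\Sigma^{1/2}g_0$ and $x^\T\hat\Sigma x=\|Gy\|^2/n$, where $g_0\in\Re^k$ and $G\in\Re^{(n-1)\times k}$ are independent and standard normal. With $p(x)=L(r-\hat\mu^\T x)^+$, define for real $\tau$
\[
W_\tau=\min_{x\in X}\{n^{-1/2}\|Gy\|+\tau\|y\|+p(x)\},\qquad A_\tau=\min_{x\in X}\{\phi(x)+\tau\|y\|+p(x)\}.
\]
Both are concave and $1$-Lipschitz in $\tau$, and $(1+L)n^{-1/2}$-Lipschitz in the normal variables. Hence the deviations of $\sqrt nW_\tau$, $\sqrt nA_\tau$ and $\sqrt nA(s)$ from their means are uniformly sub-Gaussian. Also $A_0=A(r)$, and $v_n=W_0^2$ w.h.p. by Proposition \ref{pro:penalty}.

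Let $\beta=n^{-1/2}\|g_1\|-1$, where $g_1\in\Re^{n-1}$, and let
\[
\underline W_\tau=\max_{\|u\|=1}\min_{x\in X}\{n^{-1/2}u^\T Gy+\tau\|y\|+p(x)\}.
\]
Condition on $g_0$ and apply (\ref{gordon}) with $S_2$ the unit sphere. Then apply it to the negated objective with the roles of $u$ and $y$ exchanged, and use $\max\min\le\min\max$. This gives
\begin{equation}\label{sandwich}
W_{\tau+\gamma/\sqrt n}\ \ge_{\rm st}\ A_{\tau+\beta}\ \ge_{\rm st}\ \underline W_{\tau+\gamma/\sqrt n}.
\end{equation}
In particular, uniformly in $\tau$,
\begin{equation}\label{means}
\E W_\tau\ge\E A_\tau-O(n^{-1/2}).
\end{equation}

Suppose that $\liminf\E W_0>0$. Fix $t\ge0$ and put $\tau=(t+\gamma)/\sqrt n$. Outside an event of probability $\Pr(\gamma<-t)+o(1)$, we have $0\le\tau<W_0$ and Proposition \ref{pro:penalty} applies to $W_\tau$. A minimizer then has $p=0$ and $n^{-1/2}\|Gy\|\ge W_0-\tau>0$. The norm is differentiable at this $Gy$ and the other terms are convex. So the same point still minimizes when $\|Gy\|$ is replaced by its linearization $u^\T Gy$, with $\|u\|=1$. Thus $\underline W_\tau=W_\tau$, and (\ref{sandwich}) yields
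\begin{equation}\label{kolm}
\sup_c\big|\Pr(W_{(t+\gamma)/\sqrt n}\le c)-\Pr(A_{t/\sqrt n+\beta}\le c)\big|\le\Pr(\gamma<-t)+o(1).
\end{equation}
For $t=0$ the right side tends to $1/2$, while the two variables equal $\E W_0+O_P(n^{-1/2})$ and $a+O_P(n^{-1/2})$. Hence
\begin{equation}\label{center}
\E W_0=a+O(n^{-1/2}).
\end{equation}

In case (ii), it follows that no subsequence of $\E W_0$ is bounded away from zero. So $\E W_0\to0$, and (ii) holds with $m_n=(\E W_0)^2$. In case (i), which we assume from now on, (\ref{means}) gives $\liminf\E W_0>0$, so (\ref{kolm}) and (\ref{center}) are available.

\emph{Step 2: near-minimizers.} Let $\mathcal G$ be the set of $z=(g,g_0)$ for which
\[
A_0\ge a/2,\qquad \|g\|^2\le2(k+n),\qquad \phi(x^\circ)\le2,\qquad \hat\mu^\T x^\circ\ge r+\delta/2.
\]
Then $z\in\mathcal G$ w.h.p. We claim that on $\mathcal G$, every $x\in X$ with $\phi(x)+p(x)\le A_0+\Delta$ satisfies
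\begin{equation}\label{near}
\|y-y_0\|\le\sqrt{2\Delta}+\big(\Delta+\|g\|\sqrt{2\Delta/n}\big)/A_0.
\end{equation}
Proposition \ref{pro:penalty} gives $\phi(x_0)=A_0>0$, $p(x)\le2\Delta$ and $|\phi(x)-A_0|\le\Delta$. Let $e=y_0/\|y_0\|$. By linearization, $x_0$ also minimizes $e^\T y+n^{-1/2}g^\T y+p(x)$, so $\|y\|-e^\T y\le\Delta$. The vector $v=y-\|y\|e$ thus satisfies $\|v\|^2=2\|y\|(\|y\|-e^\T y)\le2\Delta$. Finally,
\[
\phi(x)-A_0=(\|y\|-\|y_0\|)\,A_0/\|y_0\|+n^{-1/2}g^\T v.
\]
Since $\|y_0\|\le1$ and $y-y_0=v+(\|y\|-\|y_0\|)e$, the claim follows.

As $k=o(n^{3/2})$, we can choose $\tau_n$ with $\sqrt n\,\tau_n\to\infty$ and $(1+k/n)\tau_n\to0$. This is the only use of the growth condition. For $\Delta\le\tau_n$, the right side of (\ref{near}) is $o(1)$ uniformly on $\mathcal G$.

A minimizer $x_\tau$ for $A_\tau$ satisfies the hypothesis of (\ref{near}) with $\Delta=|\tau|$, and $\tau\|y_\tau\|\le A_\tau-A_0\le\tau\|y_0\|$. Hence $(A_\tau-A_0)/\tau=\|y_0\|+o(1)$ on $\mathcal G$, uniformly for $0<|\tau|\le\tau_n$. At $\tau=\pm\tau_n$ this quotient is bounded and, by concentration, within $o_P(1)$ of its mean. Therefore
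\[
\|y_0\|=\rho+o_P(1),\qquad \E A_{\pm\tau_n}=a\pm\tau_n\rho+o(\tau_n).
\]
By (\ref{means}), (\ref{center}) and concentration, $W_{\pm\tau_n}\ge W_0\pm\tau_n\rho-o_P(\tau_n)$. The quotient $(W_\tau-W_0)/\tau$ is nonincreasing in $\tau$, so these two bounds trap it. We conclude that, uniformly for $|\tau|\le\tau_n$,
\begin{equation}\label{slopes}
W_\tau=W_0+\tau(\rho+o_P(1)),\qquad A_\tau=A_0+\tau(\rho+o_P(1)).
\end{equation}

\emph{Step 3: normality of $f(z)=\sqrt n(A_0-a)$.} Let $\lambda\in[0,L]$ be the right derivative of $A(\cdot)$ at $r$. It lies between the difference quotients of $A$ over $[r-\eta,r]$ and $[r,r+\eta]$. By concentration and Assumption \ref{as:kink}, $\lambda=\lambda_n+o_P(1)$ for some constants $\lambda_n$. Shrink $\mathcal G$, keeping its probability $1-o(1)$, so that $\lambda-\lambda_n=o(1)$ uniformly on it and the Lipschitz function $f$ is differentiable at each of its points.

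Fix $z\in\mathcal G$. For every $x\in X$ we have $\phi(x)\ge A(\hat\mu^\T x)\ge A_0+\lambda(\hat\mu^\T x-r)$. Let $x'$ be a minimizer at another point $z'$. Bounding the penalty at $z'$ from below by $\lambda$ times its argument gives
\[
f(z')-f(z)\ge(y',-\lambda y')^\T(z'-z).
\]
At $z$, the point $x'$ satisfies the hypothesis of (\ref{near}) with $\Delta=2(1+L)\|z'-z\|/\sqrt n$. Letting $z'\to z$ shows that $\nabla f(z)=(y_0,-\lambda y_0)$. With $t_n=\sqrt n\,\tau_n/(2+2L)\to\infty$, (\ref{near}) also shows that
\begin{equation}\label{stable}
\sup\{\|\nabla f(z)-\nabla f(z')\|:\ z,z'\in\mathcal G,\ \|z-z'\|\le t_n\}\to0.
\end{equation}

Let $\tilde z$ be an independent copy of $z$. For $s\in[0,1]$ put $z_s=sz+\sqrt{1-s^2}\,\tilde z$ and $Q_s=\nabla f(z)^\T\nabla f(z_s)$, which is bounded. The set $\mathcal H=\{(z,\tilde z):z,z_s\in\mathcal G\}$ has probability $1-o(1)$. By (\ref{stable}), $Q_s$ changes by $o(1)$ between points of $\mathcal H$ at distance at most $t_n$. The parts of $\mathcal H$ on which $Q_s$ is at most, or at least, its median each have probability at least $1/3$ for large $n$. By Gaussian concentration their $t_n$-neighborhoods have probability $1-o(1)$. Hence $\E|Q_s-\E Q_s|\to0$ for each $s$.

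For Lipschitz $\varphi$, the Gaussian covariance identity (see Chatterjee 2009) states that
\[
{\rm Cov}(f(z),\varphi(z))=\int_0^1\E[\nabla f(z_s)^\T\nabla\varphi(z)]\,ds.
\]
Apply it to $\varphi=f$ and to $\varphi=e^{i\theta f}$. The characteristic function $\chi$ of $f(z)$ then satisfies
\[
\chi'(\theta)=-\theta\int_0^1\E[Q_se^{i\theta f(z)}]\,ds=-\theta\,\V[f]\,\chi(\theta)+o(1),
\]
locally uniformly in $\theta$. As $\V[f]$ is bounded, $\chi(\theta)=\exp(-\theta^2\V[f]/2)+o(1)$.

\emph{Step 4: deconvolution.} Every subsequence has a further subsequence along which $a$, $\rho$ and $\V[f]$ converge and $\sqrt n(W_0-a)\Rightarrow U$. Denote the limits by the same letters. Insert (\ref{slopes}) into (\ref{kolm}), use $\sqrt n\beta\Rightarrow N(0,1/2)$, and cancel the common shift $\rho t$. The distribution functions of $U+\rho\gamma$, with $\gamma$ independent of $U$, and of $N(0,\V[f]+\rho^2/2)$ then differ by at most $\Pr(\gamma<-t)$. As $t$ is arbitrary, they are equal. Dividing characteristic functions gives $U\sim N(0,\omega^2)$.

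\emph{Step 5: nondegeneracy.} Condition on $\hat\mu$ and let $K=\{y:x\in X,\ \hat\mu^\T x\ge r\}$. W.h.p. $K$ is nonempty and omits the origin, because $0<v_n<\infty$. Let $y_1$ be its point of least norm and $e=y_1/\|y_1\|$, so that $e^\T y\ge\|y_1\|$ on $K$.

Put $D=\min_K\|Gy\|=\sqrt{nv_n}$. If $D>0$, some unit vector $u$ has $u^\T Gy\ge D$ on $K$. In particular $u^\T Ge\ge D/\|y_1\|$, so
\[
\|(G+\theta Gee^\T)y\|\ge(1+\theta)D,\qquad y\in K,\ \theta\ge0.
\]
Thus $D/\|Ge\|$ is nondecreasing in $\|Ge\|$ when $Ge/\|Ge\|$ and $G(I-ee^\T)$ are held fixed. Given these, the event $|\log(\sqrt{v_n}/a)|\le n^{-1/2}$ confines $\log\|Ge\|$ to an interval of length $2n^{-1/2}$. They are independent of $\|Ge\|^2$, which is chi-square with $n-1$ degrees of freedom, and $\sqrt n\log(\|Ge\|/\sqrt n)\Rightarrow N(0,1/2)$. In the limit,
\[
\Pr(|N(0,\omega^2/a^2)|\le1)\le\Pr(|N(0,1/2)|\le1),
\]
so $\omega^2\ge a^2/2$. Since $v_n=W_0^2$ w.h.p., the delta method completes the proof. \hfill$\Box$

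Theorem \ref{thm:normal} requires no smoothness of $X$ and no bound on the condition number of $\Sigma$. It allows $k/n\to\infty$, where $\hat\Sigma$ is singular and the sample objective is not strongly convex.

\section{Illustrations}\label{sec:ill}

We first return to the experiment of Hu (2026). There $\xi=\mu+R^\T\eta/\sqrt3$, where $\Sigma=R^\T R$ and $\eta$ has independent $t$ coordinates with three degrees of freedom. Each $\eta^j/\sqrt3$ has density $(2/\pi)(1+u^2)^{-2}$. The tails of independent regularly varying summands add, so $\Pr(Z^2>t)\sim\frac4{3\pi}\|Rx^*\|_3^3\,t^{-3/2}$. Theorem \ref{thm:fixed}(iii) and the classical stable limit theorem give
\[
n^{1/3}(v_n-v^*)\Rightarrow S,\qquad \log\E e^{-\theta S}=\frac8{3\sqrt\pi}\|Rx^*\|_3^3\,\theta^{3/2},\quad\theta\ge0.
\]
The limit is $3/2$-stable and totally skewed to the right, which accounts for the long right tail in that experiment.

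We next show that the growth conditions of Section \ref{sec:many} are sharp. Say that \emph{normality fails} if no deterministic centering and scaling of $v_n$ converges to $N(0,1)$. By the convergence of types theorem, this happens whenever some normalization has a nondegenerate limit that is not normal.

\begin{proposition}\label{pro:sharp}
Fix $c\in(0,1)$. In each case below there are problems that satisfy all hypotheses of the result named, except its condition on $k$.

(i) Theorem \ref{thm:general}(i): normality fails with $k\le cn$ in case (a), and with $\log k\le cn$ in case (c).

(ii) Theorem \ref{thm:general}(i), case (b): normality fails for any given sequence with $k/n^4\to\infty$.

(iii) Theorem \ref{thm:general}(ii): (\ref{linear}) fails for $m_n=v^*$, with $k\sim cn^{(q-4)/(2q-4)}$.

(iv) Theorem \ref{thm:normal}(i): normality fails with $k\sim cn^{3/2}$.

In (i) and (ii), (\ref{linear}) also fails for every choice of $m_n$.
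\end{proposition}

\noindent\textbf{Proof.} In all examples $\mu=0$ and $r\le-1$. Then $F$ is constant near $r$ and $\lambda^*=0$. The portfolio variances are bounded, so Assumption \ref{as:uniform} holds with $\delta=1$ after a constant rescaling of the returns, which we omit. Below, $\epsilon$ and $\epsilon'$ are random signs, and $\epsilon,\epsilon',J,U$ are independent.

(i) Let $J$ be uniform on $\{1,\dots,n\}$, and let $I_1,I_2$ be disjoint subsets of size $\ell=\lfloor cn/5\rfloor$. One asset has return $\epsilon$ and weight $1+s$. For each $j\in I_1\cup I_2$ there is an asset with return $\epsilon1\{J=j\}$ and weight $b_j$. Define $X$ by
\[
s,b_j\in[0,1],\qquad\sum_{j\in I_1}(1-b_j)\le2ns,\qquad\sum_{j\in I_2}(1-b_j)\le2ns.
\]
All portfolio returns are bounded by $3$. Let $N_1$ and $N_2$ count the distinct observed values of $J$ in $I_1$ and $I_2$, and let $N=\max(N_1,N_2)$. Put $b_j=0$ outside $I_1\cup I_2$ and $\bar b=n^{-1}\sum_ib_{J_i}$. The constraints give $s+\bar b/2\ge N/(2n)$. So the sample covariance between the portfolio return and $\epsilon$ is at least
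\[
(1+s)(1-\bar\epsilon^2)+(1-|\bar\epsilon|)\bar b\ge(1-\bar\epsilon^2)(1+N/(2n)).
\]
By the Cauchy--Schwarz inequality, $v_n\ge(1-\bar\epsilon^2)(1+N/(2n))^2$. Equality holds w.h.p.: take $s=N/(2n)$, with $b_j=0$ for observed $j$ and $b_j=1$ for the other $j\in I_1\cup I_2$.

Let $M_1,M_2$ be the numbers of observations in $I_1,I_2$. Given these, $N_1$ and $N_2$ are independent occupancy counts with means $\ell(1-e^{-1})+e^{-1}(M_j-\ell)+O_P(1)$, $j=1,2$. Conditionally they are asymptotically normal with variance $\ell e^{-1}(1-2e^{-1})$ (Weiss 1958). So $(N_1,N_2)$, centered and divided by $\sqrt n$, converges to an exchangeable nonsingular normal pair $(U_1,U_2)$. The maximum of this pair is $(U_1+U_2)/2+|U_1-U_2|/2$. It is a sum of independent normal and half-normal variables, and so has a positive third cumulant. By the delta method $v_n$ has a root-$n$ limit of the same type. This rules out both normality and (\ref{linear}).

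For case (c), use the vertices of $X$ as assets and allow all long-only portfolios of them. This leaves $v_n$ unchanged. As $X$ is defined by $4\ell+4$ inequalities, it has at most $2^{4\ell+4}\le e^{cn}$ vertices for large $n$.

(ii) Let $J$ be uniform on $\{1,\dots,k\}$ and $U$ uniform on $[-1,1]$. Let $\xi^j=U(1-n1\{J=j\})$, and let $X$ be the simplex. The portfolio return is $U(1-nx_J)$, and $\E(nx_J)^4\le n^4/k\to0$, so the integrability conditions hold. Here $Z=(1-n/k)U$ and $\sigma^2\to\V[U^2]>0$. But w.h.p. $J_1,\dots,J_n$ are distinct. Equal weights on these assets then make every sample return zero, so $v_n=0$.

(iii) We use $k+1$ assets. Let $J$ be uniform on $\{1,\dots,n\}$ and $M=(n/k)^{1/q}$. The first asset has return $M\epsilon1\{J\le k\}$ and weight $1$. The others have returns $M\epsilon'1\{J=j\}$, $j\le k$, and weights in $[-1,1]$. Portfolio returns have $L_q$ norm at most $2$. The assets are uncorrelated, so $Z$ is the return of the first.

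Let $N$ count the $j\le k$ observed exactly once. Then $\E N\sim k/e$ and $\V[N]=O(k)$. Each such observation can be hedged exactly with asset $j$, and the resulting portfolio is feasible w.h.p. because $P_nZ^2=o_P(1)$. Hence
\[
\sqrt n(P_nZ^2-v_n)\ge M^2N/\sqrt n=c^{1-2/q}/e+o_P(1),
\]
which contradicts (\ref{linear}) with $m_n=v^*$.

(iv) Take $k+1$ independent standard normal assets and
\[
X=\{(1+\theta,x'):\ 0\le\theta\le1,\ \|x'\|\le\theta\sqrt{n/k}\}.
\]
A minimizer of $x^\T\hat\Sigma x$ over $X$ can be chosen independent of $\hat\mu$, so it meets the return constraint w.h.p. Split $G$ into its first column $G_0$ and the rest $G_1$. Put $e=G_0/\|G_0\|$, $\alpha=(1+\theta)\|G_0\|/\sqrt n$ and $B=G_1G_1^\T/k-I$. By the minimax theorem, w.h.p.
\[
\sqrt{v_n}=\min_{0\le\theta\le1}\max_{\|u\|=1}\big\{\alpha u^\T e-\theta(1+u^\T Bu)^{1/2}\big\}.
\]
The unit ball has been replaced by the sphere because the objective is homogeneous in $u$ and positive at $u=e$.

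The standard singular value bounds for normal matrices give $\|B\|=O_P(n^{-1/4})$. Since $e$ is independent of $G_1$, we also have $e^\T Be=O_P(n^{-3/4})$ and $\sqrt n\|Be\|^2\to1/c$ in probability. Comparison with $u=e$ shows that a maximizer satisfies $\|u-e\|^2=O_P(\|B\|)\|u-e\|$, so $\|u-e\|=O_P(n^{-1/4})$. In this range the objective equals $u^\T(\alpha e-\theta Be)-\theta+O_P(n^{-3/4})$. The unit vector that maximizes the linear term lies in the same range. So the inner maximum is $\|\alpha e-\theta Be\|-\theta+O_P(n^{-3/4})$, uniformly in $\theta$, and
\[
\sqrt n(\sqrt{v_n}-1)\Rightarrow H(Y),\qquad H(t)=\min_{0\le\theta\le1}\Big\{(1+\theta)t+\frac{\theta^2}{2c(1+\theta)}\Big\},\qquad Y\sim N(0,1/2).
\]
The function $H$ is continuous and strictly increasing. Its slope is $1$ for $t>0$ and $2$ for large negative $t$. An increasing function of a normal variable is normal only if it is affine, so normality fails.

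This holds for every choice of $r\in[-2,-1]$, and by the remark after Assumption \ref{as:kink} we may choose $r$ to satisfy that assumption. Since $v_n$ has a positive limit, Theorem \ref{thm:normal}(ii) shows that $\liminf a>0$. \hfill$\Box$

\section{Conclusion}\label{sec:con}

With a fixed number of assets, the limit law of the sample optimal value is determined by the return of the optimal portfolio and the multipliers, and the other returns need only second moments. With many assets and general convex constraints, asymptotic normality extends to $k=o(n)$ for general returns and to $k=o(n^{3/2})$ for normal returns. These thresholds are sharp over the classes considered, although particular constraint sets may allow more assets. The centering constants in Theorems \ref{thm:general}(i) and \ref{thm:normal} depend on the unknown distribution, and we have not addressed their estimation.

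\section*{References}
\begin{hangref}

\item Bodnar, T., H. Dette, N. Parolya, E. Thors\'en. 2022. Sampling distributions of optimal portfolio weights and characteristics in small and large dimensions. {\it Random Matrices: Theory and Applications}, {\bf 11}(1). arXiv:1908.04243.

\item Bodnar, T., N. Hautsch, Y. Okhrin, N. Parolya. 2024. Consistent estimation of the high-dimensional efficient frontier. arXiv:2409.15103.

\item Boucheron, S., G. Lugosi, P. Massart. 2013. {\it Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, Oxford.

\item Boucheron, S., P. Massart. 2011. A high-dimensional Wilks phenomenon. {\it Probability Theory and Related Fields}, {\bf 150} 405-433.

\item Chatterjee, S. 2009. Fluctuations of eigenvalues and second order Poincar\'e inequalities. {\it Probability Theory and Related Fields}, {\bf 143} 1-40.

\item del Barrio, E., J.-M. Loubes. 2019. Central limit theorems for empirical transportation cost in general dimension. {\it The Annals of Probability}, {\bf 47}(2) 926-951.

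\item El Karoui, N. 2010. High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints: Risk underestimation. {\it The Annals of Statistics}, {\bf 38}(6) 3487-3566.

\item Feller, W. 1971. {\it An Introduction to Probability Theory and Its Applications}, Volume II, Second Edition. Wiley, New York.

\item Fonseca, X. 2026. Decision-aware evaluation of covariance estimators under heavy tails, with application to minimum-variance portfolios. arXiv:2606.27462.

\item Goldstein, L., I. Nourdin, G. Peccati. 2017. Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula. {\it The Annals of Applied Probability}, {\bf 27}(1) 1-47.

\item Gordon, Y. 1988. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. {\it Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics, {\bf 1317} 84-106.

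\item Hu, Z. 2026. Mean-variance portfolio selection: Statistical properties and distributionally robust optimization. arXiv:2610.15025.

\item Louart, C. 2026. A central limit theorem for regularized M-estimators. arXiv:2608.15034.

\item Markowitz, H. 1952. Portfolio selection. {\it The Journal of Finance}, {\bf 7}(1) 77-91.

\item Meerschaert, M. M., H.-P. Scheffler. 1999. Sample covariance matrix for random vectors with heavy tails. {\it Journal of Theoretical Probability}, {\bf 12}(3) 821-838.

\item Shapiro, A., D. Dentcheva, A. Ruszczy\'nski. 2014. {\it Lectures on Stochastic Programming: Modeling and Theory}, Second Edition. SIAM, Philadelphia.

\item Stojnic, M. 2013. A framework to characterize performance of LASSO algorithms. arXiv:1303.7291.

\item Thrampoulidis, C., S. Oymak, B. Hassibi. 2014. The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837.

\item Weiss, I. 1958. Limiting distributions in some occupancy problems. {\it The Annals of Mathematical Statistics}, {\bf 29}(3) 878-884.

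\end{hangref}
\end{document}
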